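\documentclass[preprint,3p,number,sort&compress]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
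\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\uY}{\underline{\bY}}
\newcommand{\uZ}{\underline{\bZ}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for residual-based Chebyshev filtered subspace iteration with inexact matrix--vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual-based Chebyshev filtered subspace iteration (R-ChFSI) computes the lowest eigenpairs of a Hermitian problem $\bA\bx=\lambda\bB\bx$ with a filter that uses low-precision products and an approximate inverse of $\bB$. Kodali, Ramakrishnan and Motamarri, who introduced the method, proved that its filtering error is bounded by a multiple of the eigenproblem residual. They deduced a condition which, once met, makes the angle to the wanted eigenspace decrease at every later iteration. We give a short proof of both statements that does not follow the errors through the recurrence. When the relative errors of a run are held fixed, the computed correction is homogeneous in the residual. It is also Lipschitz in those errors on bounded sets, and the error bound follows by scaling. A commutator identity and the triangle inequality then give geometric convergence. A separate estimate, which the proof does not need, provides explicit constants whose first-order terms grow at most quadratically with the filter degree.
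\end{abstract}

\begin{keyword}
Hermitian generalized eigenproblems \sep Chebyshev filtering \sep inexact matrix--vector products \sep principal angles
\end{keyword}

\end{frontmatter}

\section{Introduction}
Electronic structure calculations, like many other simulations in physics, repeatedly need the lowest eigenpairs of a large Hermitian problem $\bA\bx=\lambda\bB\bx$. Chebyshev filtered subspace iteration (ChFSI)~\cite{zhou,saad} obtains them by alternating a polynomial filter in $\bB^{-1}\bA$ with a Rayleigh--Ritz projection. The filter accounts for much of the cost, so one would like to run it in low precision and with a cheap substitute for $\bB^{-1}$. In the usual recurrence the resulting errors do not shrink as the iteration proceeds, and the method can stall.

Kodali, Ramakrishnan and Motamarri~\cite{krm} removed this obstacle by running the recurrence on residuals. Their method, R-ChFSI, has since been used in several density functional theory calculations~\cite{paw,relativistic,enriched}. Their main result has two parts. The filtering error is at most a multiple of the residual norm, with a factor that vanishes with the perturbations~\cite[Theorem~3.4]{krm}. Consequently, if the gap of the filter exceeds a certain threshold at one iteration, it does so at all later ones, and the angle to the wanted eigenspace keeps decreasing~\cite[Theorem~3.5]{krm}. Their proof, the only one we know of, derives a recurrence for the error, bounds its solution by products of norms of companion matrices, and controls its forcing term by expanding the filter in monomials. The effect on the angle is found by perturbing a pseudoinverse.

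Several of the underlying ideas are older. Errors made relative to a residual are known to be harmless in iterative refinement~\cite{higham}, and residual formulations of eigensolvers include residual inverse iteration~\cite{neumaier}, the residual Arnoldi method~\cite{leestewart} and a form of FEAST~\cite{feast}. Hardt and Price~\cite{hardtprice} analyzed subspace iteration with additive errors by estimating one vector at a time, and we use their argument for the angle. Golub and Overton~\cite{goluboverton} studied the inexact Chebyshev iteration for linear systems, and Agui\'e, Even and Massouli\'e~\cite{aguie} treat the Chebyshev-accelerated power method with additive errors.

In this work we replace the error propagation analysis of~\cite{krm} by a scaling argument. We regard the residual and the relative errors of the products as independent inputs of the filter. Homogeneity reduces the problem to a residual of norm one, and the bound then says only that a map built from sums, products and norms is Lipschitz on a bounded set. The error recurrence, its stability estimate and the bound on filtered residuals (Appendix~C and Lemmas~A.2 and~A.3 of~\cite{krm}) are no longer needed. The argument covers real and complex generalized problems with both sources of error present, and it does not require the perturbations to be small.

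Section~\ref{sec:background} sets up the iteration. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:discussion} compares our statements with those of~\cite{krm} and gives the explicit constants, which are derived in the appendix.

\section{Mathematical Background}\label{sec:background}
Let $\bA,\bB\in\mathbb{C}^{m\times m}$ be Hermitian, with $\bB$ positive definite, and let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\bA\bu=\lambda\bB\bu$. We want the first $n<m$ eigenpairs. All norms are 2-norms, and $\dagger$ is the conjugate transpose. Put
\[
\bH=\bB^{-1}\bA,\qquad \hat\bH=\bB^{-\frac12}\bA\bB^{-\frac12},\qquad \chi=\norm{\bB^{\frac12}}\norm{\bB^{-\frac12}}\ge1 .
\]
On an $m\times n$ block, a hat means multiplication by $\bB^{\frac12}$ from the left. The wanted space $\cS$ is spanned by orthonormal eigenvectors of the Hermitian matrix $\hat\bH$ for $\lambda_1,\dots,\lambda_n$, and $\bP$ is the orthogonal projector onto $\cS$.

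\subsection{The filtered iteration and its measure of convergence}
Choose $\lmin<\lambda_T<\lmax$ with $\lmin\le\lambda_1$ and $\lambda_m\le\lmax$. Let $c$ and $e$ be the center and half-width of $[\lambda_T,\lmax]$, and let $T_k$ be the Chebyshev polynomial of degree $k$. The filters $C_k(x)=T_k\bigl(\frac{x-c}{e}\bigr)/T_k\bigl(\frac{\lmin-c}{e}\bigr)$ satisfy a recurrence
\begin{equation}\label{eq:cheb}
C_{k+1}(x)=(a_kx+b_k)C_k(x)+c_kC_{k-1}(x),\qquad C_{-1}=0,\quad C_0=1,
\end{equation}
whose coefficients we will not need in Section~\ref{sec:proof}. Fix a degree $p\ge1$ and put
\[
\mu=\min_{j\le n}\abs{C_p(\lambda_j)},\qquad \nu=\max_{j>n}\abs{C_p(\lambda_j)}.
\]
The function $\abs{C_p}$ decreases up to $\lambda_T$ and is at most $\abs{C_p(\lambda_T)}$ on $[\lambda_T,\lmax]$. For $\lambda_T\ge\lambda_{n+1}$ we therefore have $\mu=\abs{C_p(\lambda_n)}$ and $\nu=\abs{C_p(\lambda_{n+1})}$, which is how these numbers are written in~\cite{krm}.

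Iteration $i$ starts from Ritz vectors $\bX\in\mathbb{C}^{m\times n}$, Ritz values $\bLam$ and their residual $\bR$:
\begin{equation}\label{eq:ritz}
\hat\bX^\dagger\hat\bX=\bI,\qquad \bLam=\hat\bX^\dagger\hat\bH\hat\bX,\qquad \bR=\bH\bX-\bX\bLam .
\end{equation}
We omit the index $i$ on matrices. For $k\le p$ the filter computes approximations $\uY_k$ of $\bY_k=C_k(\bH)\bX$, with errors $\bDelta_k=\uY_k-\bY_k$. A Rayleigh--Ritz projection onto the range of $\uY_p$ gives the next $\bX$ and $\bLam$.

\begin{definition}
The maximum principal angle $\theta\in[0,\frac\pi2]$ between $\cS$ and an $n$-dimensional subspace $\cX$ is the largest angle that a nonzero vector of $\cX$ makes with $\cS$:
\[
\tan\theta=\max_{0\ne\bx\in\cX}\frac{\norm{(\bI-\bP)\bx}}{\norm{\bP\bx}} .
\]
We write $\theta_i$ for this angle when $\cX$ is the range of $\hat\bX$ at iteration $i$.
\end{definition}
Thus unit vectors of $\cX$ satisfy $\norm{\bP\bx}\ge\cos\theta$ and $\norm{(\bI-\bP)\bx}\le\sin\theta$, and $\theta<\frac\pi2$ means that $\cX\cap\cS^\perp=\{0\}$. We use one textbook fact about subspaces of equal dimension~\cite[Section~I.5]{stewartsun}: the orthogonal projector $\bQ$ onto $\cX$ satisfies $\norm{\bQ-\bP}=\sin\theta$.

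\section{Subspace Construction with Inexact Products}\label{sec:proof}

\subsection{Effect of a filtering error on the angle}
The following estimate is~\cite[Theorem~3.1]{krm}. We prove it by the argument of Hardt and Price~\cite[Lemma~2.3]{hardtprice}.

\begin{theorem}\label{thm:angle}
If $\norm{\hat\bDelta_p}\le d<\mu\cos\theta_i$, then $\uY_p$ has rank $n$ and
\[
\tan\theta_{i+1}\le\frac{\nu\sin\theta_i+d}{\mu\cos\theta_i-d}.
\]
\end{theorem}
\begin{proof}
For a unit vector $\bv\in\mathbb{C}^n$, let $\by=\bB^{\frac12}\uY_p\bv=C_p(\hat\bH)\hat\bX\bv+\hat\bDelta_p\bv$. Since $\hat\bX\bv$ is a unit vector and $\bP$ commutes with $C_p(\hat\bH)$, we have $\norm{\bP\by}\ge\mu\cos\theta_i-d>0$ and $\norm{(\bI-\bP)\by}\le\nu\sin\theta_i+d$.
\end{proof}

\subsection{Error of the residual-based filter}
Let $\bD^{-1}$ approximate $\bB^{-1}$, and put $\zeta=\norm{\bD^{-1}-\bB^{-1}}$. The R-ChFSI filter~\cite{krm} starts from $\uZ_{-1}=\uZ_0=0$ and computes
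\begin{equation}\label{eq:filter}
\begin{aligned}
\uZ_{k+1}&=a_k\bigl(\bA\otimes\bD^{-1}\otimes\uZ_k+\bB\bR\,C_k(\bLam)\bigr)+b_k\uZ_k+c_k\uZ_{k-1},\\
\uY_k&=\bD^{-1}\uZ_k+\bX C_k(\bLam).
\end{aligned}
\end{equation}
We use the error model of~\cite{krm}. The low-precision product $\otimes$ obeys the standard bound $\norm{\bM\otimes\bV-\bM\bV}\le\gamma_m\norm{\bM}\norm{\bV}$~\cite[Section~3.5]{higham}, and all other operations are exact. Applying this bound twice gives
\begin{equation}\label{eq:local}
\norm{\bA\otimes\bD^{-1}\otimes\bZ-\bA\bB^{-1}\bZ}\le\varepsilon\norm{\bZ},\qquad
\varepsilon=\bigl(\gamma_m(2+\gamma_m)\norm{\bD^{-1}}+\zeta\bigr)\norm{\bA}.
\end{equation}

\begin{theorem}[{cf.~\cite[Theorem~3.4]{krm}}]\label{thm:error}
Let $M$ be any upper bound for $\gamma_m$ and $\zeta$. For $0\le k\le p$ there are finite constants $\eta_k,\tilde\eta_k$, depending only on $\bA$, $\bB$, $n$, $M$ and the coefficients in \eqref{eq:cheb}, such that at every iteration
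\[
\norm{\bDelta_k}\le(\gamma_m\eta_k+\zeta\tilde\eta_k)\norm{\bR}
\qquad\text{and}\qquad
\norm{\hat\bDelta_k}\le(\gamma_m\eta_k+\zeta\tilde\eta_k)\norm{\hat\bR}.
\]
\end{theorem}
\begin{proof}
Regard $\bR$, $\bLam$ and a list of matrices $\cE=(\bE_0,\dots,\bE_{p-1},\bG)$ as independent variables, and let $\norm{\cE}$ be the largest norm in the list. Define $\Phi_k(\bR,\bLam,\cE)=(\bB^{-1}+\bG)\bZ_k$, where $\bZ_{-1}=\bZ_0=0$ and
\begin{equation}\label{eq:model}
\bZ_{k+1}=a_k\bigl(\bA\bB^{-1}\bZ_k+\norm{\bZ_k}\bE_k+\bB\bR\,C_k(\bLam)\bigr)+b_k\bZ_k+c_k\bZ_{k-1}.
\end{equation}
Multiplying $\bR$ by $t\ge0$ multiplies every $\bZ_k$, and hence $\Phi_k$, by $t$. Also, $\Phi_k$ is Lipschitz on bounded sets, because it is formed by finitely many sums, products and norms.

Now take $\bR$ and $\bLam$ from an iteration. Let $\bG=\bD^{-1}-\bB^{-1}$, and use \eqref{eq:local} to write the error of the product in step $k$ of \eqref{eq:filter} as $\norm{\uZ_k}\bE_k$ with $\norm{\bE_k}\le\varepsilon$. Then $\norm{\cE}\le\varepsilon+\zeta$, and
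\[
\uY_k=\Phi_k(\bR,\bLam,\cE)+\bX C_k(\bLam),\qquad
\bY_k=\Phi_k(\bR,\bLam,0)+\bX C_k(\bLam).
\]
The first identity is \eqref{eq:filter}. The second is the one on which the method was built~\cite[Proposition~3.3]{krm}. To check it, put $\bW_k=C_k(\bH)\bX-\bX C_k(\bLam)$. Then $\bH\bW_k+\bR C_k(\bLam)=\bH C_k(\bH)\bX-\bX\bLam C_k(\bLam)$, so by \eqref{eq:cheb} the blocks $\bB\bW_k$ solve \eqref{eq:model} with $\cE=0$.

Write $\bR=\norm{\bR}\bR_*$ with $\norm{\bR_*}\le1$. Since $\norm{\bLam}\le\norm{\hat\bH}$ and $\norm{\bD^{-1}}\le\norm{\bB^{-1}}+M$, the points $(\bR_*,\bLam,\cE)$ and $(\bR_*,\bLam,0)$ lie in a bounded set that does not depend on the iteration. If $L_k$ is a Lipschitz constant of $\Phi_k$ on this set, then
\[
\norm{\bDelta_k}=\norm{\bR}\,\norm{\Phi_k(\bR_*,\bLam,\cE)-\Phi_k(\bR_*,\bLam,0)}\le L_k(\varepsilon+\zeta)\norm{\bR}.
\]
Passing to hats costs at most a factor $\chi$. Both claims therefore hold with $\eta_k=\chi L_k(2+M)(\norm{\bB^{-1}}+M)\norm{\bA}$ and $\tilde\eta_k=\chi L_k(1+\norm{\bA})$.
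\end{proof}
The list $\cE$ is read off from the actual run and is then held fixed. We have not assumed that rounding errors depend continuously or homogeneously on the data.

\subsection{Convergence of R-ChFSI}
\begin{theorem}[{cf.~\cite[Theorem~3.5]{krm}}]\label{thm:main}
Let $\delta=2\norm{\bH}(\gamma_m\eta_p+\zeta\tilde\eta_p)$. Suppose that $\theta_{i_0}<\frac\pi2$ and that
\begin{equation}\label{eq:condition}
\mu-\nu>\delta\,(1+\tan\theta_i)
\end{equation}
holds for $i=i_0$. Then, for every $i\ge i_0$, the inequality \eqref{eq:condition} holds, the filtered block has rank $n$, and
\[
\tan\theta_{i+1}\le q\tan\theta_i,\qquad\text{where}\quad q=\frac{\nu+\delta}{\mu-\delta\tan\theta_{i_0}}<1 .
\]
In particular, $\theta_i$ decreases strictly while it is nonzero, and it tends to zero geometrically. The same is true with $\delta=(\lambda_m-\lambda_1)\kappa$ for any $\kappa\ge0$ such that $\norm{\hat\bDelta_p}\le\kappa\norm{\hat\bR}$ at every iteration.
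\end{theorem}
\begin{proof}
Let $\bQ=\hat\bX\hat\bX^\dagger$ and $\bH_0=\hat\bH-\frac12(\lambda_1+\lambda_m)\bI$. By \eqref{eq:ritz}, and because $\hat\bH$ commutes with $\bP$,
\[
\hat\bR=(\hat\bH\bQ-\bQ\hat\bH)\hat\bX=\bigl(\bH_0(\bQ-\bP)-(\bQ-\bP)\bH_0\bigr)\hat\bX .
\]
Hence $\norm{\hat\bR}\le(\lambda_m-\lambda_1)\sin\theta_i\le2\norm{\bH}\sin\theta_i$. By Theorem~\ref{thm:error}, or by the choice of $\kappa$, we get $\norm{\hat\bDelta_p}\le\delta\sin\theta_i$.

Condition \eqref{eq:condition} at $i_0$ says that $\mu-\delta\tan\theta_{i_0}>\nu+\delta$, so $0\le q<1$. If $\theta_i\le\theta_{i_0}$, then \eqref{eq:condition} holds at $i$, and Theorem~\ref{thm:angle} applies with $d=\delta\sin\theta_i$. It gives rank $n$ and
\[
\tan\theta_{i+1}\le\frac{\nu+\delta}{\mu-\delta\tan\theta_i}\tan\theta_i\le q\tan\theta_i .
\]
Thus $\theta_{i+1}\le\theta_{i_0}$, and induction completes the proof.
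\end{proof}

\section{Further Results and Discussion}\label{sec:discussion}
Nothing in this section is used in the proof above.

\subsection{Relation to the original statements}
For $\lambda_T\ge\lambda_{n+1}$, condition \eqref{eq:condition} is the inequality of~\cite[Theorem~3.5]{krm}:
\begin{equation}\label{eq:original}
\abs{C_p(\lambda_n)}-\abs{C_p(\lambda_{n+1})}>2\norm{\bH}(\gamma_m\eta_p+\zeta\tilde\eta_p)(1+\tan\theta_i).
\end{equation}
If $\lambda_n<\lambda_T<\lambda_{n+1}$, we still have $\mu=\abs{C_p(\lambda_n)}>\nu$, but $\nu$ can exceed $\abs{C_p(\lambda_{n+1})}$. In that case \eqref{eq:original}, with $\eta_p$ and $\tilde\eta_p$ enlarged by the factor $\mu/(\mu-\nu)$, implies \eqref{eq:condition}. So the theorem holds in its original form for these thresholds too.

The theorems of~\cite{krm} assert that finite constants exist, as ours do. The values derived in the appendix of~\cite{krm} depend on $\gamma_m$ and $\zeta$, which corresponds to our dependence on $M$. Our bound on $\norm{\hat\bR}$ is the counterpart of~\cite[Lemma~A.4]{krm}, whose proof is written for $\bB=\bI$.

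\begin{remark}[Sufficiency]
Inequality \eqref{eq:original} is called a necessary condition in~\cite{krm}, but what is proved and used there is that it is sufficient. It is not necessary in the logical sense. Take $\bA=\operatorname{diag}(0,1)$, $\bB=\bI$, $\bD^{-1}=(1+\zeta)\bI$ with $0<\zeta\le1$, $\gamma_m=0$, $n=p=1$ and $(\lmin,\lambda_T,\lmax)=(0,1,3)$, so that $C_1(x)=1-x/2$. For $\bX=(\cos\theta_i,\sin\theta_i)^{\top}$ with $0<\theta_i<\frac\pi2$, the filter \eqref{eq:filter} gives
\[
\bDelta_1=-\tfrac{\zeta}{2}\bR,\qquad
\tan\theta_{i+1}=\frac{1-\zeta\cos^2\theta_i}{2+\zeta\sin^2\theta_i}\tan\theta_i\le\tfrac12\tan\theta_i .
\]
The angle always decreases. Yet every admissible $\tilde\eta_1$ is at least $\frac12$, so \eqref{eq:original} fails for $\theta_i$ near $\frac\pi2$.
\end{remark}

\subsection{Explicit constants}
The scaling argument does not evaluate $L_k$. When a numerical value is wanted, the following bound can serve as $\kappa$ in Theorem~\ref{thm:main}.

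\begin{proposition}\label{prop:explicit}
Let $\varepsilon$ be any number for which the inequality in \eqref{eq:local} holds. Put $\alpha=\chi\varepsilon$, $\beta=\zeta\norm{\bB}$, $K_k=\abs{C_k'(\lmin)}$ and $N_k=C_k''(\lmin)$. Then
\[
\norm{\hat\bDelta_k}\le\bigl(\beta K_k+\tfrac12\alpha N_k\bigr)\exp(\alpha K_k)\,\norm{\hat\bR},
\qquad
N_k\le K_k^2\le\frac{k^2}{(\lambda_T-\lmin)(\lmax-\lmin)} .
\]
\end{proposition}
\begin{proof}
See \ref{app:explicit}.
\end{proof}

As an illustration, consider the dense standard eigenproblem of~\cite[Section~4.1]{krm}. It has $\bB=\bD=\bI$, $p=8$, $(\lambda_1,\lambda_n,\lambda_{n+1},\lambda_m)=(1,4,5,202.8)$ and $(\lmin,\lambda_T,\lmax)=(0.95,4.5,202.9)$. The filter uses a matrix at distance $\varepsilon\le10^{-2}$ from $\bA$. Evaluating the polynomials gives $K_8<0.291$, $N_8<0.0477$ and $\mu-\nu>0.079$. We may thus take $\kappa=0.024\,\varepsilon$, so that $\delta\le4.9\,\varepsilon$, and \eqref{eq:condition} holds whenever $\varepsilon(1+\tan\theta_i)\le0.016$. For the levels $\varepsilon=10^{-4}$, $10^{-3}$ and $10^{-2}$ tested there, this proves convergence within the error model once $\tan\theta_i$ is at most $159$, $15$ and $0.6$, respectively.

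\section{Conclusion}
R-ChFSI tolerates inexact products because the inexact part of the filter is homogeneous in the residual. This makes the filtering error proportional to the residual, and hence to the sine of the angle to the wanted space, which is enough for geometric convergence. The traditional recurrence is homogeneous in $\bX$ instead, and $\bX$ does not tend to zero. Section~\ref{sec:proof} uses only the form of \eqref{eq:cheb}, so it applies unchanged to any polynomial filter generated by such a recurrence. As in~\cite{krm}, only the products marked $\otimes$ are subject to rounding. Errors in forming the residual and in the Rayleigh--Ritz step lie outside the model.

\appendix
\section{Proof of \texorpdfstring{Proposition~\ref{prop:explicit}}{the explicit bound}}\label{app:explicit}
We use the classical solution of a forced Chebyshev recurrence by the polynomials $U_l$ of the second kind; compare~\cite{goluboverton}. Put $t(x)=(c-x)/e$, $\xi=t(\lmin)>1$ and $\tau_k=T_k(\xi)$. Then $C_k(x)=T_k(t(x))/\tau_k$, and every $a_k$ is negative. Suppose that
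\begin{equation}\label{eq:forced}
\bV_{k+1}=(a_k\hat\bH+b_k\bI)\bV_k+c_k\bV_{k-1}+a_k\bF_k,\qquad \bV_{-1}=\bV_0=0 .
\end{equation}
Then $\bV_1=a_0\bF_0$, and $\tau_{k+1}\bV_{k+1}=2t(\hat\bH)\tau_k\bV_k-\tau_{k-1}\bV_{k-1}+\tau_{k+1}a_k\bF_k$ for $k\ge1$. Therefore
\[
\tau_k\bV_k=\sum_{j=0}^{k-1}\tau_{j+1}a_j\,U_{k-1-j}\bigl(t(\hat\bH)\bigr)\bF_j .
\]
The spectrum of $t(\hat\bH)$ lies in $[-1,\xi]$, where $\abs{U_l}\le U_l(\xi)$. It follows that
\begin{equation}\label{eq:green}
\norm{\bV_k}\le\sum_{j<k}w_{kj}\norm{\bF_j},\qquad w_{kj}=\abs{a_j}\frac{\tau_{j+1}}{\tau_k}U_{k-1-j}(\xi).
\end{equation}

Define polynomials $z_k$ by $C_k(\lmin-s)=1+sz_k(s)$. The numbers $C_k(\lmin-s)-C_k(\lmin)$ solve the scalar version of \eqref{eq:forced}, with $\lmin$ in place of $\hat\bH$ and forcing $-sC_k(\lmin-s)$. The same solution formula gives
\begin{equation}\label{eq:scalar}
z_k(s)=\sum_{j<k}w_{kj}\bigl(1+sz_j(s)\bigr),\qquad\text{and so}\qquad z_k(0)=\sum_{j<k}w_{kj}=K_k .
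\end{equation}

By \eqref{eq:filter} and \eqref{eq:local}, the blocks $\bV_k=\bB^{-\frac12}\uZ_k$ solve \eqref{eq:forced} with $\norm{\bF_j-\hat\bR C_j(\bLam)}\le\alpha\norm{\bV_j}$. The Ritz values lie in $[\lmin,\lmax]$, so $\norm{C_j(\bLam)}\le1$. Induction with \eqref{eq:green} and \eqref{eq:scalar} now yields $\norm{\bV_k}\le z_k(\alpha)\norm{\hat\bR}$. The exact blocks $\hat\bW_k$ from the proof of Theorem~\ref{thm:error} solve \eqref{eq:forced} with forcing $\hat\bR C_j(\bLam)$, so
\[
\norm{\bV_k-\hat\bW_k}\le\sum_{j<k}w_{kj}\,\alpha z_j(\alpha)\norm{\hat\bR}=\bigl(z_k(\alpha)-K_k\bigr)\norm{\hat\bR}.
\]
Since $\hat\bDelta_k=\bB^{\frac12}(\bD^{-1}-\bB^{-1})\bB^{\frac12}\bV_k+\bV_k-\hat\bW_k$, we obtain
\[
\norm{\hat\bDelta_k}\le\bigl(\beta z_k(\alpha)+z_k(\alpha)-K_k\bigr)\norm{\hat\bR}.
\]

The roots of $C_k$ are real and exceed $\lmin$. Hence $f(s)=C_k(\lmin-s)=\prod_l(1+sy_l)$, with $y_l>0$ and $\sum_ly_l=K_k$. Differentiating the product shows that $N_k=f''(0)\le K_k^2$, and that $f'(s)\le K_k\exp(sK_k)$ and $f''(s)\le N_k\exp(sK_k)$ for $s\ge0$. Taylor's theorem gives $z_k(\alpha)\le K_k\exp(\alpha K_k)$ and $z_k(\alpha)-K_k\le\frac12\alpha N_k\exp(\alpha K_k)$, which proves the error bound. Finally, write $\xi=\cosh\phi$ with $\phi>0$. Then $K_k=k\tanh(k\phi)/(e\sinh\phi)$ and $e^2\sinh^2\phi=(\lambda_T-\lmin)(\lmax-\lmin)$, which proves the bound on $K_k$.\qed

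\end{document}
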